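# On the Hybrid Algorithms for Rank-Revealing QR Factorisations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-revealing QR (RRQR) factorisation orders the $n$ columns of a matrix of rank at least $k$ so that the two diagonal blocks of the triangular factor estimate the $k$th and $(k+1)$st singular values. Chandrasekaran and Ipsen proved that their three 'hybrid' algorithms halt in exact arithmetic and deliver one or both estimates, to within the factors $\sqrt{k(n-k+1)}$ and $\sqrt{(k+1)(n-k)}$.

We give a short, self-contained proof of this theorem, for the same algorithms and with the same constants. The separate halting proofs, with their computations on rotations and inverses, are replaced by the formula 'volume equals base times height'. It shows that every column exchange, in any of the three algorithms, increases one triple of volumes in the lexicographic order.

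As a supplement we deduce from a known result on Max-Cut that the algorithms can take exponentially many iterations, when they run in exact arithmetic from a suitably chosen initial ordering.

## 1 Introduction

An RRQR factorisation is meant to expose the numerical rank of a matrix by moving a well-conditioned set of columns to the front. The oldest strategy is the column pivoting of Businger and Golub [1], which makes the diagonal elements of the triangular factor large, from the top down. Stewart [11] works from the bottom up and makes them small. Each strategy can miss a singular value by an exponential factor.

Hong and Pan [5] showed that there are orderings for which the factor is only of the order of the matrix size. Chandrasekaran and Ipsen [2] then found such orderings by alternating between the two strategies. Their main theorem, in Sections 11–14 of [2], says that the resulting algorithms Hybrid-I, Hybrid-II and Hybrid-III halt and reveal the rank.

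Most of their proof concerns halting, and it follows the determinant of the leading block. For Hybrid-I a pivoting step is split into two phases and a Givens rotation is traced through the matrix. For Hybrid-II another step is split into two phases and elements of the inverse are computed. The two arguments are then combined for Hybrid-III.

Later work changed the algorithms. Pan and Tang [10] estimate two consecutive singular values by means of cyclic pivoting, and their 'pivoted' and 'reverse pivoted' blocks are close relatives of the two stopping conditions below. Gu and Eisenstat [4] restate Hybrid-III with determinant tests, and go on to obtain stronger bounds by testing all exchanges between leading and trailing columns. Their method rests on columns of locally maximal volume, as does the work of Pan [9] and of Damle, Glas, Townsend and Yu [3]. Recently Osinsky and Kozyrev [8] analysed an algorithm for wide submatrices that increases the volume by adding one column and then removing one.

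The theory of locally maximal volume establishes the existence of RRQR factorisations. It does not establish the theorem of [2], because the hybrid algorithms can stop at a volume arbitrarily smaller than that of a neighbouring set of columns (Section 3).

In this paper we describe both kinds of pivoting step by their effect on a single distance, the height of a column above its predecessors. One step raises the height over a fixed base, so it increases the volume. The other lowers the height at a fixed volume, so it increases the base. The halting of all three algorithms can then be read from a table with four rows. The analysis needs no rotations, no splitting into phases, and no duality between a matrix and its inverse.

The use of a determinant to measure progress is due to [2, 5]. The estimate at the final ordering, which was already short, is in substance that of [2]; we carry it out once for all three algorithms and without inverses. Our simplification lies in the halting proof and in the formulation that makes it immediate.

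Sections 2 and 3 state the theorem, and Section 4 contains the whole proof. Section 5, which the proof does not need, takes up the question of worst-case running time left open in [2].

## 2 The Problem

Let $M$ be a real $m\times n$ matrix with $m\ge n$ and singular values $\sigma_1(M)\ge\dots\ge\sigma_n(M)$. Fix $k$ with $1\le k<n$ and $\sigma_k(M)>0$. Arithmetic is exact, and $\|\cdot\|$ is the two-norm. An ordering $\Pi$ of the columns gives a QR factorisation

$$
M\Pi=(a_1\ \cdots\ a_n)=QR,\qquad R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},
$$

where $R$ has order $n$ and $R_{11}$ has order $k$. The task is to make $\sigma_{\min}(R_{11})$ comparable to $\sigma_k(M)$, or $\|R_{22}\|$ comparable to $\sigma_{k+1}(M)$, or both.

For a position $p$, let $A_p$ be the block of $R$ in rows and columns $1,\dots,p$, and let $C_p$ be the block in rows and columns $p,\dots,n$. Thus $R_{11}=A_k$ and $R_{22}=C_{k+1}$. Every ordering satisfies the interlacing inequalities

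$$
\sigma_{\min}(A_p)\le\sigma_p(M)\le\|C_p\|. \tag{1}
$$

These follow from the minimax characterisation of $\sigma_p(R)=\sigma_p(M)$. On the span of the first $p$ coordinate vectors we have $\|Rx\|\ge\sigma_{\min}(A_p)\|x\|$. On the null space of the first $p-1$ rows of $R$, which has dimension at least $n-p+1$, we have $\|Rx\|\le\|C_p\|\,\|x\|$.

### Heights and Volumes

The *height* $h_p$ is the distance of $a_p$ from the span of $a_1,\dots,a_{p-1}$. The *volume* $v_p$ is the $p$-dimensional volume of the parallelepiped spanned by $a_1,\dots,a_p$, with $v_0=1$. It depends only on the set of the first $p$ columns, and

$$
v_p=v_{p-1}\,h_p. \tag{2}
$$

## 3 Overview of the Hybrid Algorithms

The algorithms are built from two steps.

> **Golub($p$).** If exchanging column $p$ with a *later* column can strictly *increase* $h_p$, make such an exchange with the largest resulting $h_p$.
>
> **Stewart($p$).** If exchanging column $p$ with an *earlier* column can strictly *decrease* $h_p$, make such an exchange with the smallest resulting $h_p$.

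In [2] the first step selects a column of largest norm in $C_p$, and the second a row of largest norm in $A_p^{-1}$. Neither makes an exchange if position $p$ already attains the maximum.

The two descriptions agree. If $A_{p-1}$ is non-singular, the column norms of $C_p$ are the distances of $a_p,\dots,a_n$ from the span of $a_1,\dots,a_{p-1}$. If $A_p$ is non-singular, row $j$ of $A_p^{-1}$ has inner product one with column $j$ of $A_p$ and is orthogonal to the others. The reciprocal of its norm is therefore the distance of $a_j$ from the span of the other $p-1$ leading columns. Our description also makes sense when the inverse does not exist.

> **Algorithm Hybrid-I($k$).** Repeat Golub($k$), Stewart($k$) until a full pass makes no exchange.
>
> **Algorithm Hybrid-II($k$).** Repeat Golub($k+1$), Stewart($k+1$) until a full pass makes no exchange.
>
> **Algorithm Hybrid-III($k$).** Repeat Hybrid-I($k$), Hybrid-II($k$) until a full pass makes no exchange.

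**Theorem (Chandrasekaran and Ipsen).** *Start from an ordering whose first $k$ columns are linearly independent. Then all three algorithms halt. The output of Hybrid-I satisfies*

$$
\sigma_{\min}(R_{11})\ge\frac{\sigma_k(M)}{\sqrt{k(n-k+1)}},\qquad
\|R_{22}\|\le\sqrt{k(n-k+1)}\;\sigma_{\min}(R_{11}). \tag{I}
$$

*The output of Hybrid-II satisfies*

$$
\|R_{22}\|\le\sqrt{(k+1)(n-k)}\;\sigma_{k+1}(M),\qquad
\sigma_{\min}(R_{11})\ge\frac{\|R_{22}\|}{\sqrt{(k+1)(n-k)}}. \tag{II}
$$

*The output of Hybrid-III satisfies both (I) and (II).*

The assumption on the initial ordering is also made in [2]. We show at the end of Section 4 that it can be dropped.

The output need not have locally maximal volume, even approximately. Take $k=2$ and the $4\times4$ matrix with columns $e_1,\ e_2,\ e_3,\ e_4+\tau e_1$. Every height examined by Hybrid-III equals one, so the algorithm makes no exchange. Yet exchanging the first and last columns multiplies $v_2$ by $\sqrt{1+\tau^2}$.

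## 4 Analysis of the Hybrid Algorithms

We derive the bounds on the assumption that the algorithms halt, and then show that they do.

### The Bounds

Suppose that neither Golub($p$) nor Stewart($p$) makes an exchange. The first condition implies that the $n-p+1$ columns of $C_p$ have norm at most $h_p$, so

$$
\|C_p\|\le\sqrt{n-p+1}\;h_p .
$$

The second says that each of $a_1,\dots,a_p$ is at distance at least $h_p$ from the span of the others. Every unit vector $x\in\mathbb R^p$ therefore satisfies

$$
\|A_px\|=\|x_1a_1+\dots+x_pa_p\|\ge h_p\max_j|x_j|\ge h_p/\sqrt p .
$$

Together these give

$$
\|C_p\|\le\sqrt{p(n-p+1)}\;\sigma_{\min}(A_p). \tag{3}
$$

When Hybrid-I halts, (3) holds for $p=k$. Its left side is at least $\sigma_k(M)$ by (1), and at least $\|R_{22}\|$ because $C_k$ contains $R_{22}$. This gives (I).

When Hybrid-II halts, (3) holds for $p=k+1$. Here $\sigma_{\min}(A_{k+1})$ is at most $\sigma_{k+1}(M)$ by (1), and at most $\sigma_{\min}(R_{11})$, as one sees by taking $x_{k+1}=0$. This gives (II).

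When Hybrid-III halts, (3) holds for both values of $p$.

### Halting

**Exchange Principle.** *Let $v_{p-1}>0$, and exchange column $p$ with another column.*

*(a) If the other column is later and $h_p$ increases, then $v_p$ increases and $v_0,\dots,v_{p-1}$ are unchanged.*

*(b) If the other column is earlier and $h_p$ decreases, then $v_{p-1}$ increases and $v_p,\dots,v_n$ are unchanged.*

The volumes said to be unchanged belong to unchanged sets of columns. The rest is (2). In (a) the base $v_{p-1}$ is fixed and positive. In (b) the product $v_p$ is fixed, and it is positive because a height that can decrease is not zero. This proves the principle.

As long as $v_k>0$, we also have $v_{k-1}>0$, so the principle applies with $p=k$ and $p=k+1$. It yields the following table, in which blank entries do not matter.

| Exchange made by | $v_k$ | $v_{k+1}$ | $v_{k-1}$ |
|---|---|---|---|
| Golub($k$) | increases | | |
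| Stewart($k+1$) | increases | | |
| Golub($k+1$) | unchanged | increases | |
| Stewart($k$) | unchanged | unchanged | increases |

Thus $v_k$, which is positive at the start, stays positive, and every exchange strictly increases

$$
(v_k,\ v_{k+1},\ v_{k-1})
$$

in the lexicographic order. No ordering can recur, so there are only finitely many exchanges. A loop repeats only after an exchange, and hence all three algorithms halt. This completes the proof of the theorem. ∎

### Remarks

The halting proof does not use the order of the steps, nor the fact that each step takes the best available exchange. Improving exchanges of the four kinds may be made in any order. After finitely many none remains, and then (I) and (II) hold.

With the steps defined by heights, the initial ordering may be arbitrary. An infinite run would contain a finite cycle of improving exchanges. Append the rows of $\varepsilon I$ to $M$, which makes all columns independent. The squared heights become

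$$
\min_x\Big(\big\|a_p-\sum_{j<p}x_ja_j\big\|^2+\varepsilon^2(1+\|x\|^2)\Big),
$$

and these tend to $h_p^2$ as $\varepsilon\to0$. For small $\varepsilon>0$ the same cycle would therefore be improving for the enlarged matrix, contrary to the table. The proof of the bounds is unaffected: even for singular $A_{p-1}$, the column norms of $C_p$ are at most the corresponding distances from the span of $a_1,\dots,a_{p-1}$.

## 5 (Pessimistic) Analysis of the Running Time

Our halting proof, like the original one, gives no polynomial bound on the number of iterations. Chandrasekaran and Ipsen suspected that there is none, but had no example. The description by heights leads to one.

**Proposition.** *For $n=16\ell+8$, $\ell\ge1$, and $k=n/2$ there are non-singular $n\times n$ matrices and initial orderings for which Hybrid-I($k$), in exact arithmetic, takes $\Omega(3^{n/16})$ iterations.*

Hybrid-II($k-1$) is the same algorithm, and Hybrid-III($k$) begins with it, so the example covers all three.

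We use a result on local search for Max-Cut. Let $(w_{ij})$ be a real symmetric $k\times k$ matrix with zero diagonal. For $s\in\{\pm1\}^k$ the *gain* of index $i$ is

$$
g_i(s)=s_i\sum_jw_{ij}s_j .
$$

An *improving flip* changes the sign of an $s_i$ with $g_i(s)>0$, and $s$ is *locally optimal* if it admits no such flip. Michel and Scott [6, Theorem 2.1], simplifying a construction of Monien and Tscheuschner [7], give for $k=8\ell+4$ weights and a starting vector $s^0$ with the following property. The sequence of improving flips from $s^0$ to a locally optimal vector is unique and has length $\Omega(3^\ell)$.

We make Hybrid-I perform these flips. Let $W=\max|w_{ij}|$, and label the $2k$ columns by pairs $(i,\alpha)$ with $1\le i\le k$ and $\alpha=\pm1$. Define a symmetric matrix $B$ with zero diagonal by

$$
B_{(i,\alpha),(j,\beta)}=\sqrt{W+\alpha\beta w_{ij}}\quad(i\ne j),\qquad B_{(i,\alpha),(i,-\alpha)}=\sqrt{2kW}.
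$$

Set $M=(I+\varepsilon B)^{1/2}$ for small $\varepsilon>0$. The squared distance of a column $u$ from the span of a set $T$ of other columns is

$$
1-\varepsilon^2B_{uT}(I+\varepsilon B_{TT})^{-1}B_{Tu}
=1-\varepsilon^2\sum_{t\in T}B_{ut}^2+O(\varepsilon^3).
$$

Call the sum the *load* of $u$ on $T$. There are finitely many pairs $(u,T)$, so we can fix $\varepsilon$ so small that a strictly smaller load always means a strictly larger distance.

Suppose the first $k$ columns are $(1,s_1),\dots,(k,s_k)$ in some order, and let $T$ consist of all of them except $(i,s_i)$. The loads of $(i,s_i)$ and $(i,-s_i)$ on $T$ are

$$
(k-1)W+g_i(s)\qquad\text{and}\qquad(k-1)W-g_i(s),
$$

and both are at most $2(k-1)W$. Every other column outside $T$ has the form $(j,-s_j)$ with $(j,s_j)\in T$, so its load is at least $2kW$. It follows that

- Stewart($k$) leaves in position $k$ a column $(i,s_i)$ of largest gain;
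- if $(i,s_i)$ is in position $k$ and $g_i(s)>0$, then Golub($k$) replaces it by $(i,-s_i)$.

Start with the columns $(i,s^0_i)$ in front, and with one of positive gain in position $k$. Until a locally optimal vector is reached, each iteration performs one improving flip and then leaves an index of largest gain in position $k$. Hence Hybrid-I takes $\Omega(3^\ell)$ iterations. ∎

These matrices are close to the identity, and each exchange changes the height only minutely. The proposition says nothing about variants that demand a fixed relative improvement, or about runs that start from the ordering produced by column pivoting.

## 6 Conclusion

The two steps of the hybrid algorithms act on the same identity, $v_p=v_{p-1}h_p$. One holds the base fixed and the other holds the volume fixed. This gives a single halting proof for all three algorithms, and inequality (3) at positions $k$ and $k+1$ gives all of their bounds.

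In exact arithmetic and from an unfavourable initial ordering, the number of iterations can be exponential. We do not know whether this remains so when the algorithms are run after column pivoting, as recommended in [2].
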